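\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\ave}{ave}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Power and optimality of tests for nodal dependence\\ in relational data matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One $m\times m$ matrix of relations is enough to test whether its rows and columns are correlated, even if each row and column has its own unknown variance. Volfovsky and Hoff showed this with an exact likelihood ratio test (LRT), whose null distribution and power they obtained by simulation. We derive both for large $m$, the power uniformly over all pairs of covariance matrices, and show that the LRT is asymptotically inadmissible. We construct a test with guaranteed finite-sample level whose power tends to one along every sequence of alternatives at which the limiting power of the LRT exceeds its level. The new test also attains the exact asymptotic minimax power under Frobenius separation, where the LRT needs a squared separation larger by a factor of order $\log m$. Its main component is valid under any sign-symmetric null distribution, and remains optimal for rectangular matrices and undefined diagonals. Finally, we prove that the LRT keeps its asymptotic level when applied to regression residuals, as Volfovsky and Hoff had observed numerically.

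\medskip\noindent KEY WORDS: Networks; Matrix normal; Matrix scaling; Minimax testing; Randomization test
\end{abstract}

\section{Introduction}

Directed measurements among $m$ nodes, such as trade between countries or binding between proteins, form an $m\times m$ matrix $Y=\{y_{ij}\}$. Blockmodels and latent factor models describe such a matrix through similarities among its rows and among its columns. Before fitting one, it is natural to ask whether there is any similarity to describe. Usually only one matrix has been observed, and the nodes differ greatly in scale.

\citet{vh} posed this question in the matrix normal model $N_{m\times m}(0,\Sigma_{\rm r},\Sigma_{\rm c})$, in which ${\rm cov}(y_{ij},y_{kl})=\Sigma_{{\rm r},ik}\Sigma_{{\rm c},jl}$ for positive definite $\Sigma_{\rm r}$ and $\Sigma_{\rm c}$. Their hypotheses are
\[
H_0:\ \Sigma_{\rm r}\text{ and }\Sigma_{\rm c}\text{ are diagonal}\qquad\text{versus}\qquad H_1:\ \text{at least one is not diagonal}.
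\]
Their main result is that the likelihood of a single square matrix is bounded and yields an exact likelihood ratio test (LRT). The quantiles and power of this test were found by simulation.

The boundedness part of that result is now fully understood. Following \citet{st} and \citet{dkh}, exact sample size thresholds were found by \citet{dm} for matrices and by \citet{dmw} for tensors. Less is known about testing. \citet{efron}, \citet{hoff} and \citet{cl} consider a different null hypothesis, in which one of the two covariance matrices is unrestricted. Of these, \citet{cl} obtain a rate-optimal test against large individual correlations, assuming bounded eigenvalues, weak sparsity and equal variances along the tested mode.

The closest power results concern independent and identically distributed columns. In that setting \citet{cm} found the minimax rate for testing an identity covariance in Frobenius norm, and \citet{ls} found the limiting worst-case power of the score test of \citet{schott} for an identity correlation matrix. \citet{bz} give sharp constants over smoothness classes, and \citet{hpt} study local optimality against dense alternatives. These results do not cover $H_0$ versus $H_1$. Under $H_1$ there need be no independent replicates in either direction, and the $2m$ variances must be estimated jointly from equations with no explicit solution. Solutions of such equations are known to concentrate when the entries are independent \citep{landa,dlp}, but a power calculation must allow dependent entries. To our knowledge, neither the limiting null distribution nor the power function of the LRT has been derived.

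In this article we derive both and then improve on the test. Let $R$ and $C$ be the correlation matrices of $\Sigma_{\rm r}$ and $\Sigma_{\rm c}$, and put
\begin{equation}\label{eq:signals}
\Delta=-\log|R|-\log|C|,\qquad \delta=\tfrac12\left(\|R-I\|_F^2+\|C-I\|_F^2\right).
\end{equation}
These agree to first order when all eigenvalues are near one. Write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. We show that the LRT has power $\Phi(\Delta/\sqrt{2\log m}-z_\alpha)+o(1)$, and that an exact test based on four-cycles has power $\Phi(\delta-z_\alpha)+o(1)$. Both statements are uniform over the whole parameter space, with no conditions on eigenvalues, sparsity or variances. The second power function is minimax optimal. Our main result, Theorem~\ref{thm:main}, is that the four-cycle test combined with a truncated determinant has power tending to one wherever the LRT has any nontrivial power.

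Section~\ref{sec:tests} defines the tests and gives their null distributions. Section~\ref{sec:power} compares their power. Section~\ref{sec:ext} treats rectangular matrices, missing diagonals and regression means, and Section~\ref{sec:disc} describes what remains open.

\section{Likelihood ratio test and two competitors}\label{sec:tests}

\subsection{Maximum likelihood estimates and standardization}

Write the null row and column precisions as $u_i=e^{s_i}$ and $v_j=e^{t_j}$. Up to a constant, minus twice the null log likelihood is
\begin{equation}\label{eq:lik}
l(s,t)=\sum_{i,j}e^{s_i+t_j}y_{ij}^2-\sum_{i,j}(s_i+t_j).
\end{equation}
Its gradient vanishes exactly when every row and column of
\[
W=W(Y)=U^{1/2}YV^{1/2},\qquad U=\diag(u),\quad V=\diag(v),
\]
has mean square one. Such a scaling exists if no entry of $Y$ is zero \citep{sink}, and also if exactly the diagonal entries are zero \citep{sk}. The function $l$ is convex, and strictly so in each $s_i+t_j$ with $y_{ij}\ne0$. Hence every solution is a maximum likelihood estimate, and all solutions give the same $W$. If there is no solution we set $W=Y$.

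By uniqueness, rescaling the rows and columns of $Y$ by positive numbers leaves its standardization unchanged. Also $W(\epsilon\circ Y)=\epsilon\circ W(Y)$ for any matrix $\epsilon$ of signs, where $\circ$ is the entrywise product. In particular, the distribution of $W$ in the matrix normal model depends only on $(R,C)$.

\subsection{Test statistics and null distributions}

Fix $\alpha\in(0,1)$ and let $m\ge4$. The statistic of \citet{vh} is
\[
T=-m\log|WW^\top/m|,
\]
and their test $\phi_T$ rejects when $T$ exceeds its null $1-\alpha$ quantile.

Our first competitor uses the sum over four-cycles
\begin{equation}\label{eq:Q}
Q(W)=\frac1{2m^2}\sum_{i\ne k}\sum_{j\ne l}w_{ij}w_{kj}w_{kl}w_{il}.
\end{equation}
The test $\phi_Q$ rejects when $p(Y)\le\alpha$, where
\[
p(Y)=\Pr\{Q(\epsilon\circ W)\ge Q(W)\mid Y\}
\]
and $\epsilon$ has independent uniform signs. Without the standardization, \eqref{eq:Q} is the off-diagonal part of the statistic in \citet{cm}. Signed four-cycles are used for networks by \citet{jkl}, and entrywise sign flips are used for heterogeneous noise by \citet{hsd}.

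The second competitor adds a component that is sensitive to nearly singular correlation matrices. Let $d=\lceil m/\log m\rceil$, let $W_1$ consist of the first $m-d$ columns of $W$, and put
\[
L(W)=\sum_{j=d+1}^m\E\log\chi^2_j-\log|W_1^\top W_1|,\qquad L_*=\max\{L(W),L(W^\top)\}.
\]
Let $c_m$ be the larger of $\frac12\log\log m$ and the null $1-\alpha/2$ quantile of $L_*$, and let $\alpha_m=\Pr_{H_0}(L_*>c_m)\le\alpha/2$. Neither number depends on the unknown variances. The test $\phi_*$ rejects when
\[
p(Y)\le\alpha-\alpha_m\qquad\text{or}\qquad L_*>c_m .
\]
Adding a component of vanishing size in this way follows the power enhancement idea of \citet{fly}.

\begin{prop}\label{prop:level}
The test $\phi_Q$ rejects with probability at most $\alpha$ whenever $\epsilon\circ Y$ has the same distribution as $Y$ for every fixed sign matrix $\epsilon$. The test $\phi_*$ rejects with probability at most $\alpha$ under $H_0$.
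\end{prop}

\begin{proof}
Given the absolute values of its entries, $Y$ is uniform over its sign changes. So $Q(W)$ is a draw from the conditional distribution that defines $p(Y)$, and $\Pr\{p(Y)\le x\}\le x$ for all $x\ge0$. This applies under $H_0$, and a union bound gives the second claim.
\end{proof}

Thus $\phi_Q$ is valid for any independent symmetric entries, whatever their tails and whether or not their variances factor. The large-$m$ null distributions are as follows.

\begin{thm}\label{thm:null}
Under $H_0$ let $Z=\Sigma_{\rm r}^{-1/2}Y\Sigma_{\rm c}^{-1/2}$ and $S=ZZ^\top/m$. As $m\to\infty$,
\begin{equation}\label{eq:null}
T/m=\tr S-\log|S|-m-2+o_p(1),\qquad \frac{T/m-m-\frac12\log m}{\sqrt{2\log m}}\Rightarrow N(0,1).
\end{equation}
Moreover $Q(W)\Rightarrow N(0,1)$ and $\alpha_m\to0$.
\end{thm}

This theorem and the later ones are proved in the Appendix. By the Bartlett decomposition, the approximation to $T/m$ in \eqref{eq:null} is a sum of independent functions of chi-squared variables. A four-cumulant Cornish--Fisher calculation puts its 95\% quantile at about $56.1$ for $m=50$ and $106.7$ for $m=100$. The simulated quantiles in Table~1 of \citet{vh}, divided by $m$, are $56.04$ and $106.68$.

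\section{Power calculations}\label{sec:power}

\subsection{Arbitrary row and column covariance}

Let $\beta_T$, $\beta_Q$ and $\beta_*$ be the power functions of the three tests.

\begin{thm}\label{thm:power}
As $m\to\infty$, with suprema over all positive definite $\Sigma_{\rm r}$ and $\Sigma_{\rm c}$,
\begin{align}
\sup\left|\beta_T-\Phi\left(\Delta/\sqrt{2\log m}-z_\alpha\right)\right|&\to0,\label{eq:powT}\\
\sup\left|\beta_Q-\Phi(\delta-z_\alpha)\right|&\to0.\label{eq:powQ}
\end{align}
\end{thm}

Since $W$ ignores an overall scale factor, the power functions are the same for every mean-zero matrix variate elliptically contoured density. The factor $\sqrt{2\log m}$ comes from the smallest singular values of a square matrix, whose noise accumulates in the log determinant. The statistic $L$ removes most of this noise, which leads to the following comparison.

\begin{thm}\label{thm:main}
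\begin{enumerate}
\item[(a)] Along any sequence of parameters with $\liminf\beta_T>\alpha$, we have $\beta_*\to1$. Moreover $\beta_*\ge\max(\beta_T,\beta_Q)-o(1)$ uniformly in $(\Sigma_{\rm r},\Sigma_{\rm c})$.
\item[(b)] For each $\tau>0$, with the supremum over all level $\alpha$ tests $\phi$ of $H_0$,
\[
\lim_{m\to\infty}\ \sup_\phi\ \inf_{\delta\ge\tau}\E\phi=\Phi(\tau-z_\alpha),
\]
and both $\phi_Q$ and $\phi_*$ attain this limit.
\item[(c)] For each $\tau>0$, $\inf_{\delta\ge\tau}\beta_T\to\alpha$ and $\inf_{\delta\ge\tau\log m}\beta_T\to\Phi(\sqrt\tau-z_\alpha)$.
\end{enumerate}
\end{thm}

The upper bound in (b) holds already when all variances are known and the columns are known to be independent. That bound belongs to the one-sided theory cited in the Introduction, and we include a proof for completeness. The new content of (b) is that nothing is lost when all $2m$ variances are unknown and both modes may be correlated.

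\subsection{Exchangeable covariance}

If the off-diagonal entries of $R$ all equal $\rho_{\rm r}$ and those of $C$ all equal $\rho_{\rm c}$, then $\delta=m(m-1)(\rho_{\rm r}^2+\rho_{\rm c}^2)/2$. Take $\rho_{\rm c}=0$ and $\rho_{\rm r}=x/m$ with $x>0$ fixed. Then $\beta_Q\to\Phi(x^2/2-z_\alpha)$, while $\Delta\to x-\log(1+x)$ and so $\beta_T\to\alpha$. For the LRT to have nontrivial power, a positive correlation must be at least of order $\sqrt{\log m}/m$.

\subsection{Maximally sparse covariance}

If two rows have correlation $\rho$ and there is no other dependence, then $\delta=\rho^2$ and $\Delta=-\log(1-\rho^2)$. \citet{vh} noticed that the power of the LRT here falls slightly between $m=5$ and $m=100$. By Theorem~\ref{thm:power} it tends to $\alpha$ for every fixed $\rho$, whereas $\beta_Q\to\Phi(\rho^2-z_\alpha)$. On the other hand, if $\rho=1-1/m$ then $\beta_T\to1$ and $\beta_Q\to\Phi(1-z_\alpha)$. So $\phi_Q$ alone does not dominate the LRT, which is why $\phi_*$ includes $L_*$.

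\section{Extensions}\label{sec:ext}

\paragraph{Rectangular matrices and missing diagonals:}
For one $m\times n$ matrix with $m\ne n$ the unrestricted likelihood is unbounded, so there is no LRT. The definitions of $W$ and $\phi_Q$ still apply, with $2mn$ in place of $2m^2$ in \eqref{eq:Q}. They also apply when an undefined diagonal is filled with zeros, as proposed by \citet{vh}. The first claim of Proposition~\ref{prop:level} holds in both cases with the same proof. Extend \eqref{eq:signals} by
\[
\delta=\frac12\left(\frac nm\|R-I\|_F^2+\frac mn\|C-I\|_F^2\right).
\]

\begin{thm}\label{thm:rect}
Suppose that $Y$ is $m\times n$ with $n/m$ bounded away from $0$ and $\infty$, or that $Y$ is square with its diagonal replaced by zeros. Then \eqref{eq:powQ} holds, and the minimax limit in Theorem~\ref{thm:main}(b) is unchanged and is attained by $\phi_Q$.
\end{thm}

\paragraph{Regression means:}
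For data with a nonzero mean, \citet{vh} apply the LRT to least squares residuals. Their simulations suggested that this preserves the limiting null distribution. We confirm this with no condition on the values of the regressors.

\begin{thm}\label{thm:mean}
Let $Y$ be $m\times m$ with mean in a known linear space of dimension $q=o(\sqrt m/\log m)$. Suppose that $\mathcal E=Y-\E Y$ satisfies $H_0$, and that the ratio of the largest to the smallest variance of its entries is bounded. If $\hat{\mathcal E}$ is the matrix of ordinary least squares residuals, then $T(\hat{\mathcal E})/m-T(\mathcal E)/m\to0$ in probability. Hence the LRT applied to $\hat{\mathcal E}$ has asymptotic level $\alpha$.
\end{thm}

\section{Discussion}\label{sec:disc}

We have found the limiting null distribution and power function of the LRT for nodal dependence, and constructed a test that is asymptotically at least as powerful at every parameter value. The four-cycle component alone is minimax optimal. It is also valid under a much larger null hypothesis, and is available for matrices that have no LRT.

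Proposition~\ref{prop:level} is a finite-sample statement, but the power comparisons are asymptotic and come without rates. In particular, our analysis of $L_*$ separates terms of order $\log\log m$ and $\sqrt{\log\log m}$, so it says little about near-singular alternatives in small networks. The results for $T$ and $L_*$ require a complete square matrix. We have not treated replicated observations or unbounded aspect ratios. Theorem~\ref{thm:power} shows that the LRT is asymptotically unbiased, and we do not know whether it is unbiased for each $m$.

\appendix
\section{Proofs}

\subsection{Notation and preliminary results}

In this subsection $Y$ is $m\times n$ with $n\asymp m$. By invariance we may take
\[
Y=M\circ(R^{1/2}ZC^{1/2}),
\]
where $Z$ has independent standard normal entries and $M$ is either the matrix $J$ of ones or, when $m=n$, $J-I$. Put $a=\|R-I\|_F^2$ and $b=\|C-I\|_F^2$, and note that $\delta=O(m^2)$. To prove a uniform limit it suffices to consider sequences of parameters, and by passing to subsequences we may assume one of three regimes:
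\begin{itemize}
\item \emph{weak:} $\delta$ is bounded;
\item \emph{moderate:} $\delta\to\infty$ and $\delta\le m^2/\log^3m$;
\item \emph{strong:} $\delta>m^2/\log^3m$.
\end{itemize}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|A\|_4=\{\tr(AA^\top)^2\}^{1/4}$ for the Schatten norm. A bar or ``$\ave$'' denotes the average of all entries, and ``whp'' means with probability tending to one. Define
\[
P=Y\circ Y,\quad K=P-J,\quad \xi=K\one/n,\quad \eta=K^\top\one/m,\quad \zeta=\|\xi\|+\|\eta\|,
\]
\[
G(Y)=\frac{\|Y\|_4^4}{mn}-(m+n)(1+2\bar\xi),\qquad h_i=\frac{[(YY^\top)^2-(m+n)YY^\top]_{ii}}{mn},
\]
and define $g_j$ like $h_i$ with $Y^\top Y$ in place of $YY^\top$. Separating the terms of $\|Y\|_4^4$ with $i=k$ or $j=l$ gives
\begin{equation}\label{eq:G}
G(Y)=2Q(Y)+\frac nm\|\xi\|^2+\frac mn\|\eta\|^2-\ave(y_{ij}^4),\qquad G(W)=2Q(W)-\ave(w_{ij}^4).
\end{equation}

\begin{lem}\label{lem:mom}
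The following hold uniformly in $R$ and $C$, and the bounds on $h$ also hold for $g$.
\begin{enumerate}
\item[(a)] $\max P_{ij}\le7\log m$ whp, $\|\xi\|_\infty+\|\eta\|_\infty=O_p(m^{-1}\sqrt{m+\delta}\,\log m)$, $\E\zeta^2+\E|m\bar\xi|=O(1+\delta/m)$ and $\E\|K\|_4^4=O(m^2(m+\delta))$.
\item[(b)] $\E Q(Y)=\delta\{1+O(1/m)\}+r$ with $0\le r\le ab/(mn)$. Also $\|\E h\|_1=O(1+\delta)$ and $\E\|h\|_1=O(m+\delta)$.
\item[(c)] $\var G(Y)+\E\|h-\E h\|^2=O(1+\delta^{5/2}/m)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The first claim is a union bound. We have $\E\xi_i=O(1/m)$, $\var\xi_i\le2\|C\|_F^2/n^2$ and $\var\bar\xi\le2\|R\|_F^2\|C\|_F^2/(mn)^2$, and similarly for $\eta$. A centered Gaussian quadratic form exceeds $x$ standard deviations in absolute value with probability at most $2e^{-cx}$, for a universal $c>0$. This gives the next two claims.

For the last claim, expand $\E K_{ij}K_{kj}K_{kl}K_{il}$ by Wick's formula. If no entry is masked, each pairing joins both copies of $y_{ij}$ to other factors, with covariances among $R_{ik}$, $C_{jl}$ and $R_{ik}C_{jl}$. The expectation is therefore $O(R_{ik}^2+C_{jl}^2)$. The $O(m^3)$ terms with a masked entry are bounded.

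(b) If none of the four entries is masked, then
\[
\E y_{ij}y_{kj}y_{kl}y_{il}=R_{ik}^2+C_{jl}^2+R_{ik}^2C_{jl}^2 .
\]
For fixed $(i,k)$ the mask removes $O(m)$ pairs $(j,l)$, and conversely. This gives $\E Q(Y)$ and the bound $\E\|Y\|_4^4=O(m^2(m+\delta))$, which implies the bound on $\E\|h\|_1$. Let $a_i=\sum_{k\ne i}R_{ik}^2$. Then $\E[(YY^\top)^2]_{ii}$ exceeds its null value $n^2+mn+O(m)$ by an amount between $0$ and $2n^2a_i+2mb$. Since $\E[YY^\top]_{ii}=n+O(1)$, we get $\E h_i=O(a_i+(1+b)/m)$. Sum over $i$.

(c) Expand the covariance of two products $y_{ij}y_{kj}y_{kl}y_{il}$ by Wick's formula. Only pairings that link the two products appear. Fix one, take absolute values, and sum over all eight indices; the mask only removes terms. The sum is a product of traces $\tr\tilde R^{\,r}$ and $\tr\tilde C^{\,r}$ whose exponents add to $8$, where a tilde denotes entrywise absolute value.

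Represent each product as a square whose corners are its indices and whose sides are its entries, and glue paired sides with row corners matched to row corners. The traces correspond to the vertices of the resulting connected closed surface. It has two faces and four edges, so by Euler's formula there are at most four traces.

Put $D=1+\delta$. We have $\tr\tilde R=m$ and $\tr\tilde R^{\,r}\le(m^{1/r}+\sqrt a)^r$ for $r\ge2$, and similarly for $C$. So a trace with exponent $r$ is $O(\max\{m,D^{r/2}\})$. Suppose the maximum equals $m$ for exactly $j$ traces. If $j=4$ the product is $O(m^4)$. If $j\le3$ it is $O(m^jD^{(8-j)/2})=O(m^3D^{5/2})$, because $D=O(m^2)$. After division by $(mn)^2$, this bounds the variance of the quartic part of $G$. Since we summed absolute values, it also bounds the total variance of the quartic parts of the $h_i$. The quadratic parts contribute $O(\|R\|_F^2\|C\|_F^2/m^2)=O(1+\delta^2/m^2)$.
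\end{proof}

Call a deterministic sequence of matrices \emph{regular} if
\[
\max P_{ij}=O(\log m),\quad \|\xi\|_\infty+\|\eta\|_\infty=o(1),\quad \|K\|_4=o(m),\quad \zeta=o(\sqrt m/\log m).
\]
By Lemma~\ref{lem:mom}(a) these conditions hold in probability in the weak and moderate regimes. The conclusions of the next two lemmas then hold in probability as well. A related fixed point argument for matrix scaling appears in \citet{dlp}.

\begin{lem}\label{lem:scale}
For a regular sequence and large $m$ there are standardizing vectors $u=e^s=\one+\mu$ and $v=e^t=\one+\nu$ with $\bar\nu=0$ and
\begin{equation}\label{eq:scale}
\|\mu\|_\infty+\|\nu\|_\infty=o(1),\qquad \|\mu+\xi\|+\|\nu+\eta-\bar\eta\one\|=o(\zeta).
\end{equation}
The bounds \eqref{eq:scale} also hold with $(s,t)$ in place of $(\mu,\nu)$. With $\theta_{ij}=s_i+t_j$,
\begin{equation}\label{eq:theta}
\ave(\theta_{ij}P_{ij})=-\bar\xi+O(\zeta^2/m).
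\end{equation}
If $m=n$, then $\Gamma=-\sum_is_i-\sum_jt_j$ satisfies
\begin{equation}\label{eq:Gamma}
\Gamma=m\bar\xi-\tfrac12\left(\|\xi\|^2+\|\eta-\bar\eta\one\|^2\right)+o(\zeta^2).
\end{equation}
\end{lem}

\begin{proof}
For $\nu$ in the ball $\{\bar\nu=0,\ \|\nu\|\le2\zeta\}$ define, with entrywise reciprocals,
\[
\one+\mu=\frac1{P(\one+\nu)/n}=\frac1{\one+\xi+K\nu/n},\qquad
\tilde v=\frac1{P^\top(\one+\mu)/m}=\frac1{\one+\eta+\bar\mu\one+K^\top\mu/m},
\]
and $\nu'=\tilde v/\ave(\tilde v)-\one$. Uniformly on the ball, $\|K\nu/n\|=o(\zeta)$ and $\|K\nu/n\|_\infty\le\max|K_{ij}|\,\|\nu\|/\sqrt n=o(1)$. So $\mu$ satisfies \eqref{eq:scale}. The same two bounds now apply to $K^\top\mu/m$, and $\|\bar\mu\one\|=O(\zeta)$. Hence $\|\tilde v-\one\|_\infty=o(1)$ and $\|\tilde v-\one+\eta+\bar\mu\one\|=o(\zeta)$, so $\nu'$ satisfies \eqref{eq:scale}.

In particular $\nu\mapsto\nu'$ maps the ball continuously into itself, and Brouwer's theorem gives a fixed point. There the matrix $(u_iv_jP_{ij})$ has row means one and equal column means, which must then be one too. The bounds for $s,t$ follow from $\log(1+x)=x+O(x^2)$.

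Expanding $\ave(e^{\theta_{ij}}P_{ij})=1$ gives
\[
0=\bar\xi+\ave(\theta_{ij}P_{ij})+\{\tfrac12+o(1)\}\ave(\theta_{ij}^2P_{ij}),
\]
where
\begin{align*}
\ave(\theta_{ij}P_{ij})&=\bar s+\bar t+s^\top\xi/m+t^\top\eta/n,\\
\ave(\theta_{ij}^2P_{ij})&=\{1+o(1)\}\left(\|s\|^2/m+\|t\|^2/n\right)+2\bar s\bar t+2s^\top Kt/(mn).
\end{align*}
The last two terms are $o(\zeta^2/m)$, because $\bar t=o(\zeta/\sqrt m)$ and $\|K\|=o(m)$. Substituting \eqref{eq:scale} gives \eqref{eq:theta} and \eqref{eq:Gamma}.
\end{proof}

\begin{lem}\label{lem:flip}
For any fixed standardized $W$, $\E\,Q(\epsilon\circ W)^2\le m$. For a regular sequence, $Q(\epsilon\circ W)\Rightarrow N(0,1)$, and hence $p(Y)=1-\Phi(Q(W))+o(1)$.
\end{lem}

\begin{proof}
Each four-cycle occurs four times in $Q$, and different cycles have uncorrelated signs. So the second moment is
\[
\sigma^2=(mn)^{-2}\sum_{i\ne k,\,j\ne l}(w_{ij}w_{kj}w_{kl}w_{il})^2\le\|W\circ W\|_4^4/(mn)^2.
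\]
The row and column sums of $W\circ W$ give $\|W\circ W\|\le\sqrt{mn}$, so $\sigma^2\le m$. For a regular sequence, $w_{ij}^2=\{1+o(1)\}P_{ij}$ uniformly and $\|P\|_4=\sqrt{mn}+o(m)$. The terms of $\|P\|_4^4$ with $i=k$ or $j=l$ total $O(m^3\log^4m)$. Thus $\sigma^2\to1$.

The $r$th moment is a sum over $r$-tuples of cycles that use each entry an even number of times. Every row or column used then lies in at least two of the cycles, so at most $2r$ are used. Tuples that use fewer contribute $O(m^{-1}\log^{2r}m)$. If exactly $2r$ are used, each lies in exactly two cycles. These two must share both of their entries in that row or column, and continuing around the cycle shows that they coincide. Such tuples consist of $r/2$ distinct pairs. They contribute $(r-1)!!\,\sigma^r+o(1)$ for even $r$ and do not exist for odd $r$. All moments therefore converge to those of $N(0,1)$.
\end{proof}

The next lemma compares $Y$ with the complete null matrix $Z$ from which it was built. A subscript $0$ marks quantities computed from $Z$. Since $W_0$ and $\epsilon\circ W_0$ have the same distribution, Lemma~\ref{lem:flip} gives $Q(W_0)\Rightarrow N(0,1)$.

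\begin{lem}\label{lem:weak}
In the weak regime, $Q(W)=Q(W_0)+\delta+o_p(1)$.
\end{lem}

\begin{proof}
Put $X=Y/(mn)^{1/4}$, and write $X=\mathcal LX_0$ for a linear map $\mathcal L$, which has bounded norm. The variable $\|X_0\|$ has bounded moments of all orders, because $\Pr(\|Z\|>\sqrt m+\sqrt n+x)\le e^{-x^2/2}$ \citep{ds}. So does $\|X-X_0\|_F$, since $\|R^{1/2}-I\|_F^2\le a$, $\|C^{1/2}-I\|_F^2\le b$, and the mask removes at most $m$ normal entries of variance $O(1/m)$. The same then holds for $\|X\|$.

\emph{Step 1.} For $r\in\{1,2\}$, let $\mathcal F$ be the single function $\tr(XX^\top)^r$, or the family of diagonal entries of $(XX^\top)^r$, or that of $(X^\top X)^r$. We claim that
\begin{equation}\label{eq:poinc}
\sum_{f\in\mathcal F}\var\{f(X)-f(X_0)\}=O(1/m).
\end{equation}
The gradient of the trace is $2r(XX^\top)^{r-1}X$. The gradient of the $i$th diagonal entry is a sum of $2r$ terms $N_1e_ie_i^\top N_2$, where $N_1,N_2$ are possibly empty products of $X$ and $X^\top$ not depending on $i$. Also
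\[
\sum_i\|N_1e_ie_i^\top N_2\|_F^2\le\min\left\{\|N_1\|_F^2\|N_2\|^2,\ \|N_1\|^2\|N_2\|_F^2\right\}
\]
for any matrices $N_1,N_2$. Replacing $X$ by $X_0$ one factor at a time, we obtain
\[
\sum_f\E\|\nabla f(X)-\nabla f(X_0)\|_F^2=O(1),\qquad \sum_f\E\|\nabla f(X_0)\|_F^2=O(m).
\]
Each $f$ is unchanged when a row or column changes sign, so distinct entries of $\nabla f(X_0)$ are orthogonal in $L^2$. Each family is invariant under row and column permutations, so $\sum_f\E\{\partial_{ij}f(X_0)\}^2$ does not depend on $(i,j)$ and is $O(1/m)$. The squared Hilbert--Schmidt norm of $\mathcal L-I$ is $\E\|Y-Z\|_F^2=O(m)$. It follows that $\sum_f\E\|(\mathcal L^*-I)\nabla f(X_0)\|_F^2=O(1)$. The Gaussian Poincar\'e inequality bounds the left side of \eqref{eq:poinc} by
\[
(mn)^{-1/2}\sum_f\E\left\|\mathcal L^*\{\nabla f(X)-\nabla f(X_0)\}+(\mathcal L^*-I)\nabla f(X_0)\right\|_F^2=O(1/m).
\]

\emph{Step 2.} With $c=(m+n)/\sqrt{mn}$, we have $G(Y)=\tr\{(XX^\top)^2-2cXX^\top\}+m+n$, and $h$ is the diagonal of $(XX^\top)^2-cXX^\top$. Thus \eqref{eq:poinc} has three consequences.

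First, $\E\|\xi-\xi_0\|^2+\E\|\eta-\eta_0\|^2=O(1/m)$. Since $\zeta+\zeta_0=O_p(1)$, Lemma~\ref{lem:scale} gives $\|\mu-\mu_0\|+\|\nu-\nu_0\|=o_p(1)$. Each of $\mu,\nu,\mu_0,\nu_0$ is $O_p(1)$ in Euclidean norm and $o_p(1)$ in maximum norm.

Second, $G(Y)-G(Z)=2\delta+o_p(1)$. Its variance is $O(1/m)$, and its mean is $2\delta+o(1)$ by \eqref{eq:G}, Lemma~\ref{lem:mom} and the first consequence.

Third, $h-h_0$ is the sum of its mean, which is bounded in $\ell_1$, and a vector of Euclidean norm $o_p(1)$. Also $\|h_0\|=O_p(1)$ by Lemma~\ref{lem:mom}. Hence
\[
\mu^\top h-\mu_0^\top h_0=\mu^\top(h-h_0)+(\mu-\mu_0)^\top h_0=o_p(1),
\]
and likewise $\nu^\top g-\nu_0^\top g_0=o_p(1)$.

\emph{Step 3.} Expand $G(W)=\tr\{(UXVX^\top)^2-2c\,UXVX^\top\}+m+n$ in $\mu$ and $\nu$:
\[
G(W)=G(Y)+2\mu^\top h+2\nu^\top g+\text{remainder}.
\]
The remainder is a combination, with bounded coefficients, of a fixed number of traces of products of $X$, $X^\top$, $\diag(\mu)$ and $\diag(\nu)$. Each product has at least two diagonal factors. Replace the factors by their null counterparts one at a time. Bound each resulting trace using the Frobenius norm for two factors and the operator norm for the rest.

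Replacing a diagonal factor costs $o_p(1)$: take Frobenius norms of the difference and of another diagonal factor. Replacing an $X$ also costs $o_p(1)$: take Frobenius norms of $X-X_0$ and of one diagonal factor, and note that a second diagonal factor is $o_p(1)$ in operator norm. With Step 2, this gives $G(W)-G(W_0)=2\delta+o_p(1)$.

Finally, $\ave(w_{ij}^4)=\ave(y_{ij}^4)+o_p(1)$ by \eqref{eq:scale}, and similarly for $W_0$. Also $\ave(y_{ij}^4)-\ave(z_{ij}^4)=O_p(\log^{3/2}m)\,\|Y-Z\|_F/m=o_p(1)$. Now apply \eqref{eq:G}.
\end{proof}

\begin{lem}\label{lem:strong}
In the strong regime, $\|W\|\ge m^{0.9}$ whp.
\end{lem}

\begin{proof}
A nonzero polynomial $f$ of degree four in normal variables satisfies $\Pr(|f|\le x\E|f|)\le cx^{1/4}$ for a universal $c$ \citep{cw}. For large $m$ we have $\E\|Y\|_4^4\ge2mn\,\E Q(Y)\ge mn\delta$. Hence $\|Y\|_4\ge m/\log m$ whp. Put $\omega=\log^{-4}m$. The expected fraction of entries with $P_{ij}<\omega^6$ is $O(\omega^3)$, so whp this fraction is at most $\omega^2/2$. We work on these events together with $\max P_{ij}\le7\log m$.

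Let $\mathcal I$ index the $\lceil\omega m\rceil$ largest $u_i$, and let $u_*$ be the smallest of these values. Define $\mathcal J$ and $v_*$ in the same way from the $\lceil\omega n\rceil$ largest $v_j$. At least $\omega^2mn/2$ entries of $\mathcal I\times\mathcal J$ have $P_{ij}\ge\omega^6$. Since $\|W\|_F^2=mn$, it follows that $u_*v_*\le2\omega^{-8}$.

The columns of $W$ in $\mathcal J$ have total sum of squares $m|\mathcal J|$, so at most $3\omega m$ rows have $\sum_{j\in\mathcal J}w_{ij}^2>n/2$. Every other row satisfies
\[
n/2\le\sum_{j\notin\mathcal J}u_iv_jP_{ij}\le7nu_iv_*\log m,
\]
that is, $u_i\ge1/(14v_*\log m)$. In the same way $v_j\ge1/(14u_*\log m)$ for all but $3\omega n$ columns. On the submatrix $Y'$ of the remaining rows and columns, $u_iv_j\ge\omega^8/(392\log^2m)$. Moreover
\[
\|Y'\|_4\ge\|Y\|_4-(42\,\omega mn\log m)^{1/2}\ge m/(2\log m).
\]
Hence $\|W\|_4\ge m^{1-o(1)}$, and $\|W\|^2\ge\|W\|_4^4/\|W\|_F^2\ge m^{2-o(1)}$.
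\end{proof}

\subsection{The truncated determinant}

\begin{lem}\label{lem:trunc}
Let $Y$ be square and complete. Under $H_0$, $L(W)=O_p(\sqrt{\log\log m})$. If $\delta$ is bounded and $\lambda_{\min}(R)\le1/\log m$, then $L(W)\ge\log\log m-O_p(\sqrt{\log\log m})$.
\end{lem}

\begin{proof}
In both cases $\delta$ is bounded. Write the first $m-d$ columns of $Y$ as $Y_1=R^{1/2}Z_1C_1^{1/2}$, where $C_1$ is the leading block of $C$ and $Z_1$ is standard normal. Let $\Pi$ and $\Pi_0$ be the projections onto the column spaces of $Y_1$ and $Z_1$. Since $\|\mu\|_\infty=o_p(1)$,
\begin{equation}\label{eq:trunc}
\log|W_1^\top W_1|-\log|Y_1^\top Y_1|=\sum_{j\le m-d}t_j+\sum_i\mu_i\Pi_{ii}+O_p(\|\mu\|^2).
\end{equation}
We show that this is $O_p(1)$. We know that $\|\mu\|+\|\nu\|=O_p(1)$. Since $\bar\nu=0$ we have $\sum_jt_j=O_p(1)$, and $\Gamma=O_p(1)$ by \eqref{eq:Gamma}. Thus $\sum_is_i$ and $m\bar\mu$ are $O_p(1)$.

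Let $e$ be the indicator vector of the first $m-d$ columns. The equations $1/v_j=1+\eta_j+\bar\mu+(K^\top\mu)_j/m$ give
\[
\sum_{j\le m-d}t_j=-e^\top\eta-(m-d)\bar\mu-\mu^\top Ke/m+O_p(1).
\]
This is $O_p(1)$, because $\E(e^\top\eta)^2\le2\|R\|_F^2\|C\|_F^2/m^2$ and $\E\|Ke\|^2\le2m\|C\|_F^2$. Next, $(I-\Pi)R^{1/2}\Pi_0=0$, so
\[
\|\Pi-\Pi_0\|_F^2=2\|(I-\Pi)(I-R^{1/2})\Pi_0\|_F^2\le2a.
\]
Each $\Pi_{0,ii}$ has a beta distribution with mean $1-d/m$ and variance at most $1/m$. Hence $\sum_i(\Pi_{ii}-1+d/m)^2=O_p(1)$, and $\sum_i\mu_i\Pi_{ii}=(m-d)\bar\mu+O_p(1)=O_p(1)$. So \eqref{eq:trunc} is $O_p(1)$.

Let $B$ be an orthonormal basis for the column space of $Z_1$. Then $|Y_1^\top Y_1|=|Z_1^\top Z_1|\,|C_1|\,|B^\top RB|$. The first factor is a product of independent $\chi^2_j$ variables, $d<j\le m$, and $\var\log\chi_j^2=O(1/j)$. Therefore
\[
L(W)=-\log|C_1|-\log|B^\top RB|+O_p(\sqrt{\log\log m}),
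\]
which proves the first claim.

For the second, $|C_1|\le1$ by Hadamard's inequality. By the Cauchy--Binet formula and rotation invariance, $\E|B^\top RB|$ is the average product of $m-d$ of the eigenvalues of $R$. A fraction $d/m$ of these products omit $\lambda_{\min}(R)$. The other $m-1$ eigenvalues have mean at most $m/(m-1)$, so by Maclaurin's inequality their average product of any order is at most $\{m/(m-1)\}^{m-1}<3$. Thus $\E|B^\top RB|\le3\{\lambda_{\min}(R)+d/m\}=O(1/\log m)$, and Markov's inequality completes the proof.
\end{proof}

\subsection{Proofs of the theorems}

For a complete square matrix, the definitions of $T$ and $\Gamma$ give
\begin{equation}\label{eq:T}
T/m=-\log|S|+\Delta+\Gamma,\qquad S=ZZ^\top/m.
\end{equation}
Let $\psi(x)=x-\log(1+x)$. Since $\tr R=\tr C=m$, we have $\Delta=\sum\psi(x)$ and $2\delta=\sum x^2$, with sums over the eigenvalues $x$ of $R-I$ and $C-I$. The ratio $\psi(x)/x^2=\int_0^1z(1+xz)^{-1}dz$ is decreasing, so
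\begin{equation}\label{eq:psi}
\Delta\ge\psi(\sqrt{2\delta}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:null}]
Under $H_0$ we have $m\bar\xi=\tr S-m=O_p(1)$, while $\|\xi\|^2\to2$, $\|\eta\|^2\to2$ and $m\bar\eta^2\to0$ in probability. So \eqref{eq:Gamma} and \eqref{eq:T} give the first part of \eqref{eq:null}. The second part follows from Stirling's formula and the classical limit
\[
\{\log|ZZ^\top|-\log(m-1)!\}/\sqrt{2\log m}\Rightarrow N(0,1),
\]
a consequence of the representation of $|ZZ^\top|$ as a product of independent $\chi_1^2,\dots,\chi_m^2$ variables \citep{good}. The limit of $Q(W)$ was noted after Lemma~\ref{lem:flip}. By Lemma~\ref{lem:trunc}, $L_*=o_p(\log\log m)$. Hence $c_m=\frac12\log\log m$ for large $m$, and $\alpha_m\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
\emph{The four-cycle test.} We argue in the generality of Theorem~\ref{thm:rect}. In the weak regime, Lemmas~\ref{lem:flip} and~\ref{lem:weak} give
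\begin{equation}\label{eq:pval}
p(Y)=1-\Phi(Q(W_0)+\delta)+o_p(1),\qquad Q(W_0)\Rightarrow N(0,1),
\end{equation}
which implies \eqref{eq:powQ}. In the other regimes we show that $p(Y)\to0$ in probability.

In the moderate regime, consider the matrix $Y(z)$ with entries $e^{z\theta_{ij}/2}y_{ij}$. It is an entire function of $z$, and its singular values depend only on the real part of $z$. By the three lines theorem, $\log\|Y(z)\|_4$ is convex in real $z$, and hence so is $\|Y(z)\|_4^4$. Comparing the value at $z=1$ with the tangent at $z=0$,
\[
\frac{\|W\|_4^4}{mn}\ge\frac{\|Y\|_4^4}{mn}+2s^\top h+2t^\top g+2(m+n)\ave(\theta_{ij}P_{ij}).
\]
By \eqref{eq:G} and \eqref{eq:theta},
\[
2Q(W)\ge G(W)\ge G(Y)+2s^\top h+2t^\top g-O_p(\zeta^2).
\]
Lemma~\ref{lem:mom} and \eqref{eq:G} give $\zeta^2=o_p(\delta)$ and $G(Y)\ge\{2-o_p(1)\}\delta$, since $1+\delta^{5/2}/m=o(\delta^2)$. If $\delta\ge m$, then $|s^\top h|\le\|s\|_\infty\|h\|_1=o_p(\delta)$. If $\delta<m$, then $\|s\|=O_p(1)$ and
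\[
|s^\top h|\le\|s\|_\infty\|\E h\|_1+\|s\|\,\|h-\E h\|=o_p(\delta).
\]
The same holds for $t^\top g$. So $Q(W)\to\infty$, and $p(Y)\to0$ by Lemma~\ref{lem:flip}.

In the strong regime, Lemma~\ref{lem:strong} gives $2Q(W)\ge\|W\|^4/(mn)-m-n\ge m^{3/2}$ whp. Lemma~\ref{lem:flip} and Chebyshev's inequality then give $p(Y)\le m/Q(W)^2\to0$.

\emph{The LRT.} By Theorem~\ref{thm:null}, the critical value of $T/m$ is $m+\frac12\log m+\{z_\alpha+o(1)\}\sqrt{2\log m}$, and $-\log|S|$ has the same normal limit as the null statistic $T/m$. In the weak and moderate regimes, \eqref{eq:Gamma} and Lemma~\ref{lem:mom}(a) give $\Gamma=O_p(1+\delta/m)$. Here $\delta/m\le\sqrt\delta/\log^{3/2}m$, and $\sqrt\delta=O(1+\Delta)$ by \eqref{eq:psi}. So \eqref{eq:T} becomes
\[
T/m=-\log|S|+\{1+o_p(1)\}\Delta+O_p(1),
\]
and \eqref{eq:powT} follows.

In the strong regime $\Delta/\sqrt{\log m}\to\infty$ by \eqref{eq:psi}, so we must show that $\beta_T\to1$. Now $\Gamma$ may be of the same order as $\Delta$. We rule out cancellation by a covering argument of the kind used for likelihood ratios by \citet{ws}. Let $f$ be the true density, and $f_{s,t}$ the null density with log precisions $(s,t)$. At the null maximum likelihood estimate,
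\begin{equation}\label{eq:lr}
2\log\{f(Y)/f_{s,t}(Y)\}=m(\Delta+\Gamma)+m^2-\|Z\|_F^2.
\end{equation}
Let $\mathcal A$ be the event on which
\[
\|W\|\ge m^{0.9},\qquad m^{-5}\le P_{ij}\le m\ \text{ for all }i,j,\qquad f(Y)\le e^{m^{3/2}}f_{s,t}(Y).
\]
The first two conditions hold whp, by Lemma~\ref{lem:strong} and a union bound. On $\mathcal A$, with the normalization $\bar v=1$, the likelihood equations put all $u_i$ and $v_j$ in $[m^{-6},m^6]$. Round $(s,t)$ to a point $(s',t')$ of a fixed grid with mesh $m^{-2}$ and $e^{O(m\log m)}$ points. This changes \eqref{eq:lik} by $O(1)$, and the matrix with entries $e^{(s_i'+t_j')/2}y_{ij}$ has norm at least $m^{0.9}/2$.

For each fixed grid point, that matrix is standard normal under $f_{s',t'}$. Its norm is then so large with probability at most $\exp(-m^{1.8}/10)$, for large $m$. Changing measure and summing over the grid,
\[
\Pr(\mathcal A)\le\exp\{O(m\log m)+m^{3/2}-m^{1.8}/10\}\to0.
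\]
So the third condition fails whp. Since $\|Z\|_F^2=m^2+O_p(m)$, \eqref{eq:lr} gives $\Delta+\Gamma\ge\sqrt m$ whp. By \eqref{eq:T}, $\beta_T\to1$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:rect}]
(a) We have shown that \eqref{eq:pval} holds when $\delta$ is bounded and that $p(Y)\to0$ when $\delta\to\infty$. Since $\alpha_m\to0$, it follows that $\beta_*\ge\Phi(\delta-z_\alpha)-o(1)$ uniformly. In particular $\beta_*\ge\beta_Q-o(1)$ and $\beta_*\ge\alpha-o(1)$.

Suppose that $\liminf\beta_T>\alpha$, so that $\liminf\Delta/\sqrt{\log m}>0$ by \eqref{eq:powT}. Along a subsequence with $\delta\to\infty$ we already have $\beta_*\to1$, so assume that $\delta$ is bounded. At most $8\delta$ eigenvalues of $R$ and $C$ are below $1/2$, and $\psi(x)\le x^2$ for $x\ge-1/2$. If all eigenvalues exceeded $1/\log m$ we would have $\Delta=O(\log\log m)$, which is impossible for large $m$. So $R$ or $C$ has an eigenvalue at most $1/\log m$. Lemma~\ref{lem:trunc}, applied to $Y$ or $Y^\top$, gives $L_*>c_m$ whp, and $\beta_*\to1$.

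Along any sequence on which $\beta_T$ converges, its limit is either at most $\alpha$ or larger. In both cases we have shown $\beta_*\ge\beta_T-o(1)$, so this holds uniformly.

(b) We again allow $n\asymp m$. Attainment follows from \eqref{eq:powQ} and (a). For the upper bound it is enough to consider complete data. We use a random sign prior, as in \citet{bz}, and identify the limiting likelihood ratio from its second moment, as in \citet{janson}.

Let $\Sigma_{\rm c}=I$ and $\Sigma_{\rm r}=I+A$, where $A$ is symmetric with zero diagonal and independent entries $\pm\gamma$ above it. Choose $\gamma^2=2\tau/\{n(m-1)\}$, so that $\delta=\tau$. Condition the prior on $\|A\|\le3\gamma\sqrt m$, which holds whp \citep{fk}. Let $\Lambda$ be the likelihood ratio of this mixture to $N_{m\times n}(0,I,I)$, and let $\E_0$ be expectation under the latter. For an independent copy $A'$, Gaussian integration gives $\E_0\Lambda^2=\E|I-AA'|^{-n/2}$. Since $\|AA'\|=O(1/m)$,
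\[
-\frac n2\log|I-AA'|=\frac n2\tr(AA')+\frac n4\tr(AA'AA')+O(1/m),
\]
and the second term is bounded.

The second term also tends to zero in probability. To see this, drop the conditioning and consider $\sum A_{ij}A'_{jk}A_{kl}A'_{li}$. The terms with $\{i,j\}=\{k,l\}$ total $O(m^2\gamma^4)$. Given $A'$, the sum of the others has mean zero and variance $O(m^4\gamma^8)$, because each product of two distinct signs of $A$ occurs at most eight times. So the second term is $O_p(1/m)$.

Without the conditioning, the exponential of the first term has a bounded second moment, and its mean is $[\cosh\{2\tau/(m-1)\}]^{m(m-1)/2}\to e^{\tau^2}$. By uniform integrability, $\E_0\Lambda^2\to e^{\tau^2}$.

By Lemma~\ref{lem:weak}, $Q=Q(W)$ tends to $N(\tau,1)$ under the mixture. Let $\ell(x)=e^{\tau x-\tau^2/2}$, $\ell_c=\min(\ell,c)$ and $N\sim N(0,1)$. Then
\[
\E_0\{\Lambda-\ell_c(Q)\}^2\to e^{\tau^2}-2\E\ell_c(N+\tau)+\E\ell_c(N)^2=\E\{\ell(N)-\ell_c(N)\}^2,
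\]
which tends to zero as $c\to\infty$. Hence $\Lambda\Rightarrow\ell(N)$ under the null. With $\kappa=\ell(z_\alpha)$, any level $\alpha$ test satisfies
\[
\inf_{\delta\ge\tau}\E\phi\le\E_0(\phi\Lambda)\le\kappa\alpha+\E_0(\Lambda-\kappa)_+\to\Phi(\tau-z_\alpha).
\]
This proves (b) and completes the proof of Theorem~\ref{thm:rect}.

(c) Take $C=I$ and $R$ exchangeable with correlation $\rho>0$, so that $2\delta=m(m-1)\rho^2$ and $\Delta=\psi((m-1)\rho)+(m-1)\psi(-\rho)$. If $\delta=\tau$ then $\Delta$ is bounded. If $\delta=\tau\log m$ then $\Delta\sim\sqrt{2\tau\log m}$, which by \eqref{eq:psi} is asymptotically the smallest value of $\Delta$ on $\{\delta\ge\tau\log m\}$. Both limits now follow from \eqref{eq:powT}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Rescale rows and columns so that $\mathcal E$ becomes $Z$ and $\hat{\mathcal E}$ becomes $Z-H$. The matrix $H$ lies in a fixed space with a Frobenius-orthonormal basis $H_1,\dots,H_q$. Because the variance ratio is bounded, $\E\|H\|_F^2=O(q)$ and the entries of $H$ are centered normal with bounded variance.

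Passing from $Z$ to $Z-H$ changes $\xi$ and $\eta$ by $O_p(\sqrt{q/m})$ in Euclidean norm, and $K$ by $O_p(\sqrt{q\log m})$ in Frobenius norm. It changes $m\bar\xi$ by $\{\|H\|_F^2-2\tr(Z^\top H)\}/m=O_p(q/m)$, since the projection of $Z$ onto the fixed space has norm $O_p(\sqrt q)$. So $Z-H$ is regular in probability, and by \eqref{eq:Gamma} the value of $\Gamma$ changes by $o_p(1)$. It remains to show that $\det(I-Z^{-1}H)\to1$ in probability.

Write $Z^{-1}=O_1\Omega O_2^\top$, where $\Omega=\diag(\omega_1\ge\dots\ge\omega_m)$ and $O_1,O_2$ are independent Haar orthogonal matrices, independent of $\Omega$. We have $\omega_1=O_p(\sqrt m)$ \citep{edel}. Let $Z'$ be $Z$ with $r\ge2$ columns deleted. By interlacing, $\sum_{j>r}\omega_j^2\le\tr(Z'^\top Z')^{-1}$, which has mean $(m-r)/(r-1)$. Hence $\E\sum_{r<j\le2r}\omega_j\le\sqrt{2m}$. Summing over $r=2,4,8,\dots$ gives $\tr\Omega=O_p(\sqrt m\log m)$.

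The matrix $Z^{-1}H$ is similar to $N(H)=\Omega^{1/2}O_2^\top HO_1\Omega^{1/2}$. For each fixed basis element,
\[
\E\{\|N(H_k)\|_F^2\mid\Omega\}=(\tr\Omega)^2/m^2,\qquad \E[\{\tr N(H_k)\}^2\mid\Omega]=\tr(\Omega^2)/m^2.
\]
By linearity and the Cauchy--Schwarz inequality,
\[
\|N(H)\|_F^2+\{\tr N(H)\}^2=O_p(q^2\log^2m/m)=o_p(1).
\]
Since $|\log\det(I-N)+\tr N|\le\|N\|_F^2$ whenever $\|N\|_F\le1/2$, the determinant tends to one. The statement about the level follows from Theorem~\ref{thm:null}.
\end{proof}

\end{document}
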